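# Large Deviation Probabilities and a Minimax Property of Maximum Likelihood Estimators in Convex Models

Claude

*Autonomous unpublished manuscript*

Let $M$ be a convex set of positive functions, for instance a family of mixture densities, subject only to a separability condition. We bound the large deviation probabilities of maximum likelihood estimators in $M$, for i.i.d. samples of any size and with absolute constants, in terms of expected likelihood ratio statistics. No compactness, entropy bound or boundedness of likelihood ratios is assumed.

There are two converses. (i) If the model is correct, we obtain a necessary and sufficient condition for uniform consistency in the sense of Wald, together with the rate. (ii) If the model may be wrong, maximum likelihood is minimax for a loss of Hellinger type, up to an absolute factor and a term of order $1/n$, provided the worst case is taken over all distributions and all finitely generated convex submodels. An example shows that the submodels cannot be omitted.

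## 1. The results.

Let $(X,\mathscr A)$ be a measurable space and $M$ a convex set of measurable functions $m\colon X\to(0,\infty)$. We write $P(f)$ for $\int f\,dP$. The following condition is assumed throughout. It serves only to reduce suprema to countable ones.

(1.1) Every subset of $M$ contains a countable set such that each of its elements is the pointwise limit of a sequence from this set.

An estimator is a map $m^{(n)}\colon X^n\to M$ for which $(\mathbf x,x)\to m^{(n)}(\mathbf x)(x)$ is measurable. We consider estimators which, for some $\gamma\in(0,1]$, fulfill

$$\prod_1^n m^{(n)}(x_i)\ge\gamma\prod_1^n m(x_i)\quad\text{for all }m\in M,\ \mathbf x\in X^n. \tag{1.2}$$

The observations are i.i.d. with a p-measure $P$ which need not belong to the model. We call $m_0\in M$ *optimal for $P$ in $M$* if

$$P(m/m_0)\le1\quad\text{for all }m\in M. \tag{1.3}$$

By the Lemma in Pfanzagl (1990), this is equivalent to $P(\log(m/m_0))\le0$ for all $m\in M$. By the Proposition of that paper, every $P$ has an optimal element if $M$ is a *polytope*, i.e., the convex hull of a finite set. See Larsson, Ramdas and Ruf (2025) for the general theory.

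Pfanzagl proves that estimators fulfilling (1.2) converge to $m_0$ with exponentially small error probabilities if the model is compact and continuously parametrized. Our problem is to find what determines these probabilities when only convexity is retained, and whether another estimator could do better.

As a loss function we use

$$D_M(Q,m):=\sup_{m'\in M}Q(1-m/m'),$$

which is defined for every p-measure $Q$. It lies in $[0,1]$ and does not exceed the excess logarithmic risk. If (1.3) holds, put

$$H(m):=1-P\big(\sqrt{m/m_0}\big).$$

Then

$$H(m)\le D_M(P,m)\le2H(m). \tag{1.4}$$

For the first inequality take $m'=(m+m_0)/2$. The second follows from $P(m/m')P(m'/m_0)\ge(1-H(m))^2$.

We say that the model is *correct* if $M$ consists of probability densities with respect to a measure $\mu$, and $P$ has density $m_0\in M$. In this case $H(m)$ is the squared Hellinger distance $h^2(m,m_0)=\frac12\mu((\sqrt m-\sqrt{m_0})^2)$.

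For a p-measure $Q$ and $m\in M$ let

$$w_n(Q,m):=\int\sup\Big\{\sum_1^n\Big(1-\frac{m(x_i)}{m'(x_i)}\Big):\ m'\in M,\ Q(m'/m)\le1\Big\}\,Q^n(d\mathbf x). \tag{1.5}$$

The supremum extends over the largest submodel in which $m$ is optimal for $Q$. Since $1-1/t\le\min(\log t,1)$, it is bounded by the log likelihood ratio statistic of this submodel, and also by $n$.

Finally, let $P_m$ be the p-measure with $P$-density proportional to $m/m_0$. If the model is correct, $P_m$ has $\mu$-density $m$, and for $Q=P_m$ the restriction in (1.5) is void.

**THEOREM 1.** *For every $k\in\mathbb N$ there is a constant $C_k$, depending on $k$ only, with the following property. Assume (1.3), and let $n\in\mathbb N$ and $\rho>0$ fulfill*

$$n\rho\ge C_k\Big(1+\sup_{H(m)\le\rho}\min\{w_{kn}(P,m),\,w_{kn}(P_m,m)\}\Big). \tag{1.6}$$

*Then, outside a set of $P^n$-measure at most $\exp(-n\rho/C_k)$,*

$$\prod_1^n\frac{2m(x_i)}{m(x_i)+m_0(x_i)}\le e^{-n\rho/16}\quad\text{for all }m\in M\text{ with }H(m)\ge\rho. \tag{1.7}$$

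*In particular, if (1.2) holds and $n\rho>16\log(1/\gamma)$, then*

$$P^n\{H(m^{(n)})\ge\rho\}\le\exp(-n\rho/C_k).$$

The main case is $k=1$. A larger $k$ is needed only for Corollary 2.

For a set $M$ of densities let

$$\Lambda_n(m):=\sup_{m'\in M}\sum_1^n\log\frac{m'(x_i)}{m(x_i)},\qquad \lambda_n:=\sup_{m\in M}P_m^n\big(\min\{\Lambda_n(m),n\}\big),$$

and, with $\sup\varnothing=0$,

$$\Delta_n(m):=\sup\Big\{h^2(m',m):\ m'\in M,\ \prod_1^nm'(x_i)>\prod_1^nm(x_i)\Big\}.$$

**COROLLARY 1.** *Let $M$ consist of densities. There is an absolute constant $C$ such that the following holds for all $n$.*

(a) *For every estimator fulfilling (1.2), every $m\in M$ and every $t\ge0$,*

$$P_m^n\big\{n\,h^2(m^{(n)},m)\ge C(1+\lambda_n+\log(1/\gamma)+t)\big\}\le e^{-t}.$$

(b) *With $\delta:=\sup\{h^2(m,m'):m,m'\in M\}$,*

$$\delta\lambda_n/C-1\le n\sup_{m\in M}P_m^n(\Delta_n(m))\le C(1+\lambda_n).$$

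Consistency in the sense of Wald (1949) requires that all densities which are more likely than the true one be close to it. By (b), this holds in probability, uniformly on $M$, if and only if $\lambda_n=o(n)$. The rate is $\lambda_n/n$, up to a term of order $1/n$.

The next theorem shows that $w_n$ also limits the accuracy of every other estimator, as soon as the model may be wrong.

**THEOREM 2.** *There is an absolute constant $K\in\mathbb N$ with the following property. Assume (1.3), and put $N=Kn$. Let $Q$ be the random p-measure whose $N$ atoms are drawn independently from $P$, and whose weights are independent of the atoms and uniformly distributed on the simplex. Then every estimator $m^{(n)}\colon X^n\to M$ fulfills*

$$E\,Q^n\big(D_M(Q,m^{(n)})\big)\ge\frac{w_N(P,m_0)}{14N}.$$

Here the estimator may depend on $P$ and $m_0$, and (1.2) is not required.

Define the minimax risks

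$$R_n(M):=\inf_{m^{(n)}}\sup_QQ^n\big(D_M(Q,m^{(n)})\big),\qquad R_n^*(M):=\sup\{R_n(M'):M'\subset M\text{ a polytope}\}.$$

The infimum extends over all estimators with values in the model concerned, and $Q$ runs through all p-measures.

**COROLLARY 2.** *There is an absolute constant $C$ such that the following holds for all $n$ and all $t\ge0$.*

(a) *Let $M'$ be any convex subset of $M$, let $P$ have an optimal element in $M'$, and let $m^{(n)}\colon X^n\to M'$ fulfill (1.2) for $M'$. Then*

$$P^n\Big\{D_{M'}(P,m^{(n)})\ge C\Big(R_n^*(M)+\frac{1+\log(1/\gamma)+t}{n}\Big)\Big\}\le e^{-t}.$$

(b) *If $M'=M$ and the model is correct, $R_n^*(M)$ may be replaced by $R_n(M)$.*

By (a), the largest risk of maximum likelihood, over all polytopes in $M$ and all p-measures, lies between $R_n^*(M)$ and a constant multiple of $R_n^*(M)+1/n$. Whatever accuracy some method guarantees for the polytopes, maximum likelihood attains up to these terms, on every convex sieve having an optimal element and with exponential tails.

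By (b), an estimator may beat the rate of maximum likelihood under the correct model, but it cannot keep the better rate under all wrong models. This again disregards terms of order $1/n$.

**REMARK 1.** Neither the supremum in (1.6) nor the submodels in $R_n^*$ can be dropped. Let $X=\{1,\dots,2n\}$, and let $M$ consist of all functions with values in $[\frac12,1]$. Then $m_0\equiv1$ is optimal for every $Q$, so that $w_j(Q,m_0)=0$ for all $j$, and $R_n(M)=0$. The estimator which equals $1$ at the observations and $\frac12$ elsewhere fulfills (1.2) with $\gamma=1$. Under the uniform distribution it has $H(m^{(n)})>\frac17$.

This is the difficulty in Theorem 1: the likelihood ratio statistic involves only the values of a function at the observations. The proof shows that hidden errors become visible in this statistic at another point of the model, namely halfway between $m_0$ and an average of bad estimates.

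**REMARK 2.** Suppose that $M$ is compact and metrizable, with $m\to m(x)$ continuous for every $x$. Put

$$\psi(t):=(t-1)/(t+1).$$

We have $1-1/t\le2\psi(t)\le t-1$, and the functions $\psi(m'/m)$ obey a uniform law of large numbers. Hence $\sup_mw_n(P,m)=o(n)$. Theorem 1 thus gives exponential bounds of Pfanzagl's type, with an exponent that does not depend on the model.

For a concave parametrization $\alpha\to m(\cdot,\alpha)$, take for $M$ the convex hull of these functions. Each of its elements is dominated by some $m(\cdot,\alpha)$, so that (1.2) and (1.3) carry over. We do not treat Pfanzagl's estimated nuisance parameter, and our constants are far too large for numerical use.

**REMARK 3.** As an illustration, let $M$ be the set of densities on $[0,1]^d$, $d\ge3$, with values in $[\frac12,2]$ and Lipschitz constant at most 1. The ratios $m'/m$ are uniformly bounded and Lipschitz. Hence $w_n(Q,m)=O(n^{1-1/d})$ uniformly in $Q$ and $m$, by Dudley (1969).

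This order is attained at the uniform distribution. To see this, take $m'=1+(\int f-f)/(2\sqrt d)$, where $f$ is the distance to the nearest observation. By Theorems 1 and 2, $R_n(M)$ is of order $n^{-1/d}$, and maximum likelihood attains it. The faster minimax rate $n^{-2/(2+d)}$ of the correct model is therefore not available under the wrong one.

**REMARK 4.** Rates for maximum likelihood estimators are given by Birgé and Massart (1993), Wong and Shen (1995) and Kaji (2026). For convex models see van de Geer (1996), Patilea (2001) and Baraud and Birgé (2018); the last two allow the model to be wrong. These results give sufficient conditions in terms of entropies, dimensions or suprema of empirical processes. Vapnik and Chervonenkis (1991) characterize a strengthened form of consistency by a one-sided uniform law of large numbers.

The idea that the likelihood ratio statistic measures the risk goes back to Akaike (1973). It underlies the slope heuristics [see Arlot and Massart (2009) and Boucheron and Massart (2011)]. Zhang and Volgushev (2026) study both quantities for normal and Poisson mixtures. In a normal shift model with a convex constraint, the analogue of Corollary 1(a) is an elementary consequence of the projection inequality and Gaussian concentration; Chatterjee (2014) determines the risk there.

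For squared loss, Liang, Rakhlin and Sridharan (2015) obtain lower bounds under the wrong model by drawing the observations from a larger finite set. Theorem 2 uses this idea. For general convex losses the analogue of Corollary 2(a) fails, by the examples of Shalev-Shwartz, Shamir, Srebro and Sridharan (2010). We know of no earlier version of either corollary for arbitrary convex models.

## 2. Proofs.

The letter $C$ denotes absolute constants which may change from line to line, and KL denotes the Kullback–Leibler divergence. For a finite set $V$ of bounded measurable functions let

$$S_n(V,P):=\int\max_{v\in V}\sum_1^n(v(x_i)-P(v))\,P^n(d\mathbf x).$$

This number is nonnegative. It remains unchanged if the same function is added to all members of $V$. It involves no absolute value, and this is essential: the likelihood ratio controls deviations in one direction only, so that symmetrization is not available.

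**LEMMA 1.** *Assume $P(v^2)\le\sigma^2$ for $v\in V$, and put $\bar S:=S_n(V,P)+\sigma\sqrt n$.*

(a) *$(j/n)S_n(V,P)\le S_j(V,P)\le S_n(V,P)$ for $0\le j\le n$.*

(b) *Let $g\colon X\to[0,1]$ be measurable. Let $(x_i,\xi_i)$ be i.i.d., where $x_i$ has law $P$, and $\xi_i\in\{0,1\}$ has conditional mean $g(x_i)$. Then*

$$S_n(gV,P)\le E\max_{v\in V}\sum_1^n(\xi_iv(x_i)-P(gv))\le\bar S.$$

(c) *If $P_1\le4P$ is a p-measure, then $S_n(V,P_1)\le8\bar S$.*

(d) *Assume $|v-P(v)|\le1/\theta$ for $v\in V$, and let $Z$ denote the maximum in the definition of $S_n(V,P)$. Then every p-measure $R$ on $X^n$ fulfills*

$$R(Z)\le3S_n(V,P)+\theta n\sigma^2+\mathrm{KL}(R,P^n)/\theta.$$

PROOF. (a) For the first inequality, average over all subsamples of size $j$. For the second, condition on $x_1,\dots,x_j$ and use Jensen's inequality.

(b) The first inequality follows by conditioning on $\mathbf x$. For the second we may assume $P(1-g)>0$. Given all $\xi_i$ and those $x_i$ with $\xi_i=1$, the conditional mean of $v(x_i)-P(v)$ is

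$$\xi_iv(x_i)-P(gv)+a_v(P(g)-\xi_i),\qquad a_v:=P((1-g)v)/P(1-g).$$

We have $a_v^2\le\sigma^2/P(1-g)$ and $\operatorname{Var}\xi_i\le P(1-g)$. Hence the last terms contribute at most $\sigma\sqrt n$ to the expected maximum, and Jensen's inequality gives the assertion.

(c) Apply (b) with $g=\frac14\,dP_1/dP$. Then $\nu=\sum\xi_i$ is binomial with mean $n/4$, the selected $x_i$ have law $P_1$, and $|P_1(v)|\le2\sigma$. By (a),

$$\bar S\ge ES_\nu(V,P_1)-2\sigma E|\nu-n/4|\ge\tfrac14S_n(V,P_1)-\sigma\sqrt n.$$

(d) For centered functions bounded by 1, with variances at most $\sigma^2$, Bousquet (2002) proves

$$\log Ee^{\lambda(Z-EZ)}\le(e^\lambda-\lambda-1)(n\sigma^2+2EZ),\qquad\lambda\ge0.$$

Applied to $\theta Z$ with $\lambda=1$, this gives $\log P^n(e^{\theta Z})\le3\theta S_n(V,P)+\theta^2n\sigma^2$. Now use $R(\theta Z)\le\log P^n(e^{\theta Z})+\mathrm{KL}(R,P^n)$. □

The next lemma is a one-sided contraction principle. Its proof combines two known ideas. One is to estimate an unknown function from a weak signal [compare Guo, Shamai and Verdú (2005)]. The other is to bound a selection bias by a mutual information [Russo and Zou (2016)].

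**LEMMA 2.** *Let $V,\sigma,\bar S$ be as in Lemma 1. Assume that the members of $V$ take values in a compact interval $J$ with $0\in J\subset[-L,L]$, where $L\ge1$. Let $\Phi\colon X\times J\to\mathbb R$ be bounded and measurable. Assume that its derivative $\Phi'$ in the second argument has values in $[0,1]$, and is nonincreasing with Lipschitz constant 1 in that argument. Write $\Phi(v)$ for $x\to\Phi(x,v(x))$. Then*

$$S_n(\Phi(V),P)\le10\,\theta n\sigma^2+2\bar S/\theta\quad\text{for }0<\theta\le1/(6L).$$

PROOF. (i) We may assume $\Phi(\cdot,0)=0$. Let $\mathbf x$ have law $P^n$, and let $v=v_{\mathbf x}\in V$ attain the maximum in $S_n(\Phi(V),P)$. Given $\mathbf x$, draw a second sample $Y=((y_i,\xi_i))_{i\le n}$ as in Lemma 1(b), with $g=g_v:=(1+\theta v)/2$. Comparison with the law for $g=\frac12$ bounds the mutual information of $\mathbf x$ and $Y$:

$$E\,\mathrm{KL}(\mathscr L(\mathbf x\mid Y),P^n)\le\theta^2n\sigma^2. \tag{2.1}$$

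Let $u:=E(v\mid Y)$, a convex combination of members of $V$. Then

$$E\,\xi_iu(y_i)=E\,\xi_iv(y_i)=EP(g_vv),\qquad EP(g_v(v-u))=\tfrac\theta2\,EP((v-u)^2).$$

By Lemma 1(b), applied conditionally on $\mathbf x$,

$$\frac{\theta n}2\,EP((v-u)^2)=E\sum_1^n(\xi_iu(y_i)-P(g_vu))\le\bar S. \tag{2.2}$$

(ii) For $v'\in V$ put $f_{v'}:=\Phi(u)+\Phi'(u)(v'-u)$. Since $0\le f_v-\Phi(v)\le(v-u)^2/2$,

$$S_n(\Phi(V),P)\le E\max_{v'\in V}\sum_1^n(f_{v'}(x_i)-P(f_{v'}))+\frac n2\,EP((v-u)^2). \tag{2.3}$$

Fix $Y$. From $|f_{v'}|\le2|u|+|v'|$ we get $|f_{v'}|\le3L$ and $P(f_{v'}^2)\le9\sigma^2$. Moreover, $S_n(\{f_{v'}\},P)=S_n(\Phi'(u)V,P)\le\bar S$ by Lemma 1(b).

Apply Lemma 1(d) with $R=\mathscr L(\mathbf x\mid Y)$, and use (2.1). The first term in (2.3) is then at most $3\bar S+10\theta n\sigma^2$. The second is at most $\bar S/\theta$, by (2.2). □

We now assume (1.3) and fix $\rho\in(0,1]$. The set

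$$F:=\{m/m_0:\ m\in M,\ H(m)\le\rho\}$$

is convex and contains 1. For $p=m/m_0$ we have

$$2H(m)=P((\sqrt p-1)^2)+(1-P(p)), \tag{2.4}$$

and both terms on the right are nonnegative. Let

$$\varphi(t):=((t\wedge5)-1)-((t\wedge5)-1)^2/8.$$

This function is concave, with $\varphi(1)=0$ and $\varphi'(t)=(5-t)_+/4$. Considering $t\le5$ and $t>5$ separately, we find

$$|\varphi|\le2,\qquad\varphi(t)^2\le C(\sqrt t-1)^2,\qquad2\psi(t)\le\varphi(t)\le t-1-(\sqrt t-1)^2/8. \tag{2.5}$$

The following lemma is the main step. A function which fits the sample well may still have a small likelihood, because it wastes mass on high peaks. We recover this mass by averaging many such functions, with their peaks placed like those of a function drawn independently of the sample.

**LEMMA 3.** *For every $a\in(0,1]$ there is $c(a)>0$ with the following property. Let $\pi$ be a p-measure with finite support $F_0\subset F$, and put $\ell(A):=\log(1/\pi(A))$. Assume $n\rho\ge1/c(a)$ and*

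$$S_n(\varphi(A),P)\ge an\rho-\ell(A)/a\quad\text{for all nonempty }A\subset F_0. \tag{2.6}$$

*Put $\bar p:=\sum\pi(p)p$, $b:=(1+\bar p)/2$ and $m:=bm_0$. Then $m\in M$, $H(m)\le\rho$, and*

$$\min\{w_n(P,m),\,w_n(P_m,m)\}\ge c(a)\,n\rho.$$

PROOF. (i) *Notation.* By convexity, $m\in M$ and $H(m)\le\rho/2$. Let $P'$ be either $P$ or $P_m$. In both cases $\frac12\le dP'/dP\le2b$. For $p\in F$ put $r_p:=p/b$. By (2.4),

$$P'((\sqrt{r_p}-1)^2)\le2P((\sqrt p-\sqrt b)^2)\le12\rho,\qquad|P'(r_p)-1|\le C\rho. \tag{2.7}$$

For $P'=P_m$, the last bound follows from $P'(r_p)=P(p)/P(b)$. For $P'=P$, write $r_p-1=(p-b)+(p-b)(1-b)/b$. Since $b\ge\frac12$, the second term is bounded in absolute value by $C((\sqrt p-1)^2+(\sqrt b-1)^2)$.

Let $L\ge3200/a$ and $0<\kappa\le1/(4L)$. They will be chosen in this order, depending on $a$ only. The function $\chi(u):=u-1-\kappa(u-1)^2$ fulfills $\frac12\le\chi'\le2$ on $[0,L]$. Put

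$$B_p:=\{r_p>L\},\qquad y_p:=r_p1_{B_p},\qquad u_p:=r_p\wedge L,$$

$$v_p:=\chi(u_p),\qquad g_p:=v_p+r_p-u_p=r_p-1-\kappa(u_p-1)^2.$$

From (2.7),

$$P'(y_p)\le48\rho,\qquad P'(B_p)\le48\rho/L,\qquad P'((u_p-1)^2)\le48L\rho. \tag{2.8}$$

Let $P'_p:=P'(\cdot\mid X\setminus B_p)$. Then $P'_p\le2P'$.

(ii) *Passage from $\varphi$ to $\chi$.* Fix $p\in F_0$ and a nonempty $A\subset F_0$. Put $V_A:=\{v_q:q\in A\}$ and $G:=\{b\le L\}\setminus B_p$. By (2.4) and (2.8), $P(X\setminus G)\le100\rho/L\le\frac12$. Hence $P_G:=P(\cdot\mid G)\le4P'_p$. Coupling $P$ with $P_G$ and using $|\varphi|\le2$, we obtain

$$S_n(\varphi(A),P)\le S_n(\varphi(A),P_G)+800n\rho/L.$$

For $x\in G$ and $u\in[0,L]$ define $\Phi(x,\chi(u)):=\varphi(b(x)u)$. Since $bL\ge5$, we have $\varphi(q)=\Phi(v_q)$ on $G$. Moreover,

$$\Phi'(x,\chi(u))=\frac{b(x)\,(5-b(x)u)_+}{4(1+2\kappa-2\kappa u)}.$$

This is nonnegative. It is nonincreasing because $5/b\le10<1/(2\kappa)$. As $b\le L$ on $G$, it is bounded and Lipschitz with constants depending on $L$ only.

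Apply Lemma 2 to a multiple of $\Phi$, and then Lemma 1(c). With a constant $C_L$ depending on $L$ only, we get for $0<\theta\le1/(6L)$

$$S_n(\varphi(A),P_G)\le C_L\big[\theta n\rho+\theta^{-1}\big(S_n(V_A,P'_p)+\sqrt{n\rho}\big)\big].$$

Take $\theta=\min\{1/(6L),a/(4C_L)\}$ and $\eta:=\theta/C_L$. Then (2.6) implies

$$S_n(V_A,P'_p)\ge\eta\big(an\rho/2-\ell(A)/a\big)-\sqrt{n\rho}. \tag{2.9}$$

Observe that $\eta$ does not depend on $\kappa$.

(iii) *Functions with prescribed peaks.* We may assume $n\rho\ge1$. Divide $\{1,\dots,n\}$ into at most $2n\rho$ blocks $I$, each of size at most $2/\rho$. Let $\mathbf z=(z_1,\dots,z_n)$ have law $P'^n$, and let $p$ be independent of $\mathbf z$ with law $\pi$. We write $f[I]:=\sum_{i\in I}f(z_i)$, also for other index sets.

Call a block $I$ *marked* if $z_i\in B_p$ for some $i\in I$. By (2.8) this has probability at most $96/L\le\frac12$. Let $U$ be the union of the marked blocks. Let $A=A(p,\mathbf z)$ be the set of all $q\in F_0$ such that

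$$y_q[I]\le2y_p[I]\quad\text{for every marked block }I, \tag{2.10}$$

$$g_q[U]\ge g_p[U]-1, \tag{2.11}$$

$$P'(u_q)\ge P'(u_p)-1/n, \tag{2.12}$$

$$P'(r_q)\le P'(r_p). \tag{2.13}$$

This set contains $p$. It is determined by $p$, $U$ and $(z_i)_{i\in U}$. We claim that

$$E\,\ell(A)\le Cn\rho/\sqrt L+C\sqrt{n\rho}. \tag{2.14}$$

For fixed $\mathbf z$, attach to $p$ the label consisting of the integers

$$\lfloor y_p[I]/L\rfloor\ \text{ for all blocks }I,\qquad\lfloor g_p[U]\rfloor,\qquad\lfloor nP'(u_p-1)\rfloor.$$

A block is marked if and only if its integer is positive. Hence every $q$ with the same label as $p$ has the same marked blocks and fulfills (2.10)–(2.12). Given the label, the conditional $\pi$-measure of the set (2.13) is a distribution function evaluated at its own random variable. It is therefore stochastically not smaller than a uniform variable on $(0,1)$. It follows that $E\ell(A)$ is at most 1 plus the conditional entropy of the label given $\mathbf z$. This entropy is at most the sum of the unconditional entropies of the components.

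A nonnegative integer variable with mean $s$ has entropy at most $\log(1+s)+s\log(1+1/s)\le2\sqrt s$. A sign adds at most $\log2$. By (2.8), the integer of each block has mean at most $96/L$. This accounts for the first term of (2.14).

It remains to show that the last two components have mean absolute value at most $Cn\rho$. For the last one this follows from (2.7) and (2.8). For the other, (2.7) and the identity $r-1=2(\sqrt r-1)+(\sqrt r-1)^2$ give $E|(r_p-1)[I]|\le C$ for every block. Hence

$$E|g_p[U]|\le\sum_IE|(r_p-1)[I]|+48\kappa Ln\rho\le Cn\rho.$$

This proves (2.14). We now fix $L$ so large that $E\ell(A)\le a^2n\rho/8$ whenever $n\rho$ exceeds a constant depending on $a$.

(iv) *Fitting the unmarked blocks.* Given $p$, $U$ and $(z_i)_{i\in U}$, the set $A$ is fixed, and the remaining $n'=n-|U|$ observations are i.i.d. with law $P'_p$. Let $q=q(p,\mathbf z)\in A$ maximize $\sum_{i\notin U}(v_q(z_i)-P'_p(v_q))$. The conditional mean of the maximum is $S_{n'}(V_A,P'_p)$. We have $En'\ge n/2$. By Lemma 1(a) and (2.9),

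$$E\,S_{n'}(V_A,P'_p)\ge\eta\big(an\rho/4-E\ell(A)/a\big)-\sqrt{n\rho}\ge\eta an\rho/16,$$

provided $n\rho$ exceeds a constant depending on $a$.

On $B_p$ we have $u_q\le L=u_p$, and elsewhere $u_p=r_p$. Hence (2.12) and (2.8) imply

$$P'_p(v_q)\ge P'_p(r_p-1)-2/n-96\kappa L\rho.$$

For the marked blocks we use (2.11) and (2.8). Together, these bounds give

$$E\sum_1^n\big[v_q(z_i)+1_U(i)(r_q-u_q)(z_i)-(r_p(z_i)-1)\big]\ge\Big(\frac{\eta a}{16}-144\kappa L\Big)n\rho-3. \tag{2.15}$$

(v) *Averaging over $p$.* For fixed $\mathbf z$ let $\bar q:=\sum_p\pi(p)\,q(p,\mathbf z)$. With $\varepsilon:=\kappa/6$ put

$$b':=b+\varepsilon(\bar q-\bar p)=\tfrac12+(\tfrac12-\varepsilon)\bar p+\varepsilon\bar q.$$

Then $b'\in F$, and $P'(b'/b)\le1$ by (2.13). Hence $b'm_0$ is admitted in the supremum defining $w_n(P',m)$. With $q$ and $U$ depending on $p$ as before, put

$$\alpha_i:=\sum_p\pi(p)(u_q(z_i)-1),\qquad\beta_i:=\sum_p\pi(p)1_U(i)(r_q-u_q)(z_i),\qquad\zeta_i:=r_{\bar p}(z_i)-1.$$

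Since $r_{\bar p}\le2$, we have $d_i:=\alpha_i+\beta_i-\zeta_i\ge-2$. Also $(b'/b)(z_i)\ge1+\varepsilon d_i\ge\frac12$. Therefore

$$\varepsilon^{-1}\big(1-(b/b')(z_i)\big)\ge d_i-2\varepsilon d_i^2\ge\big[\alpha_i-\kappa\alpha_i^2+\beta_i-\zeta_i\big]-\kappa(\beta_i^2+\zeta_i^2).$$

By concavity, $\alpha_i-\kappa\alpha_i^2\ge\sum_p\pi(p)v_q(z_i)$. Hence the expected sum of the square brackets is not smaller than the left side of (2.15).

From (2.7) and $r_{\bar p}\le2$ we get $E\sum\zeta_i^2\le Cn\rho$. To bound the $\beta_i$, let $\bar y:=\sum\pi(p)y_p$. Then $0\le\bar y\le2$ and $P'(\bar y)\le48\rho$. Since $r_q-u_q\le y_q$, condition (2.10) gives $\sum_{i\in I}\beta_i\le2\bar y[I]$ for every block. Thus

$$E\sum_1^n\beta_i^2\le4\sum_IE(\bar y[I])^2\le Cn\rho.$$

Altogether,

$$w_n(P',m)\ge\frac\kappa6\Big[\Big(\frac{\eta a}{16}-C\kappa L\Big)n\rho-3\Big].$$

Since $\eta$ does not depend on $\kappa$, the assertion follows by choosing $\kappa$ small. □

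PROOF OF THEOREM 1. (i) As $H\le1$, we may assume $\rho\le1$. Let

$$\Omega:=\Big\{\mathbf x\in X^n:\ \sup_{p\in F}\sum_1^n\big(\varphi(p(x_i))-P(\varphi(p))\big)>n\rho/8\Big\}.$$

We first show that (1.7) holds outside $\Omega$. If $H(m)\ge\rho$, there is $s\in(0,1]$ with $H((1-s)m_0+sm)=\rho$. The function $p=1-s+sm/m_0$ belongs to $F$, and $P(\varphi(p))\le-\rho/4$ by (2.4) and (2.5). For $\mathbf x\notin\Omega$, concavity gives

$$s\sum_1^n\varphi\big((m/m_0)(x_i)\big)\le\sum_1^n\varphi(p(x_i))\le-n\rho/8.$$

Since $\log(2t/(1+t))\le\psi(t)\le\varphi(t)/2$, relation (1.7) follows. The last assertion of the theorem results from (1.7) by applying (1.2) to $(m^{(n)}+m_0)/2$, as in Pfanzagl's proof.

(ii) By (2.4) and (2.5), there is an absolute $C_0$ with $P(\varphi(p)^2)\le C_0\rho$ for $p\in F$. Let $\theta:=\min\{\frac14,1/(32C_0)\}$, and suppose that

$$P^n(\Omega)>\exp(-\theta n\rho/32).$$

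By (1.1) and dominated convergence, the supremum in $\Omega$ may be taken over a countable set. Hence the same inequality holds for the event $\Omega_0$ obtained by restricting it to a suitable finite subset of $F$. Let $\hat p(\mathbf x)$ be the first maximizer in this subset, and let $\pi$ be the conditional law of $\hat p$ given $\Omega_0$.

For a nonempty subset $A$ of the support of $\pi$, apply Lemma 1(d) to $\varphi(A)$, with $R=P^n(\cdot\mid\Omega_0\cap\{\hat p\in A\})$. This yields

$$n\rho/8\le3S_n(\varphi(A),P)+n\rho/32+n\rho/32+\ell(A)/\theta.$$

By Lemma 1(a),

$$S_{kn}(\varphi(A),P)\ge n\rho/48-\ell(A)/(3\theta).$$

This is (2.6) for the sample size $kn$, with $a=\min\{1/(48k),3\theta\}$. If $C_k$ is large enough, the conclusion of Lemma 3 contradicts (1.6). Taking also $C_k\ge32/\theta$ completes the proof. □

PROOF OF COROLLARY 1. (i) We have $w_n(P_m,m)\le\lambda_n$ for all $m\in M$. Hence (a) follows from Theorem 1 with $k=1$.

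Fix $m\in M$ as the true density, and omit it from $\Delta_n$ and $\Lambda_n$. If (1.7) holds and $\Delta_n>\rho$, then $\Lambda_n\ge n\rho/16$. Thus

$$P_m^n\{\Delta_n>\rho\}\le P_m^n\{\Lambda_n\ge n\rho/16\}+e^{-n\rho/C_1}\quad\text{for }n\rho\ge C_1(1+\lambda_n).$$

Integration over $\rho\le1$ gives the upper bound in (b).

(ii) For the lower bound, choose $q_1\in M$ with $h(q_1,m)\ge\sqrt\delta/3$. Every density $q$ fulfills $h(q,m)\le4h((q+m)/2,m)$. For $\rho\le\delta/144^2$ we can therefore find $q$ on the segment from $m$ to $(m+q_1)/2$ with

$$h((q+m)/2,m)=3\sqrt\rho,\qquad h(q,m)\le12\sqrt\rho.$$

Suppose that $\Delta_n\le\rho$, and that $m'$ is more likely than $m$. Then $h(m',m)\le\sqrt\rho$, whence $h((m'+q)/2,m)\ge2\sqrt\rho$. So $(m'+q)/2$ is not more likely than $m$. By concavity of the logarithm,

$$\sum_1^n\log(m'/m)(x_i)\le\sum_1^n\log(m/q)(x_i).$$

Since $q\ge m/2$, we have $P_m(m/q)=1+\mu((m-q)^2/q)\le1+C\rho$. By Markov's inequality,

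$$P_m^n\{\Lambda_n>Cn\rho\}\le P_m^n\{\Delta_n>\rho\}+e^{-n\rho}.$$

Integration over $\rho\le\delta/144^2$ gives the lower bound. □

PROOF OF THEOREM 2. (i) We first prove, for every p-measure $Q$ and all $p,q\in M$,

$$D_M(Q,p)\le7D_M(Q,q)+5Q(\psi(q/p)). \tag{2.16}$$

[Inequalities of this kind are basic in Baraud and Birgé (2018).] Let $q'\in M$, and put $q_2:=(3q+p)/4$, $q'':=(6q_2+q')/7$ and $s:=\psi(q/p)$. By the Cauchy–Schwarz inequality,

$$\frac q{q''}\le\frac p{7q'}+\frac{(7\sqrt q-\sqrt p)^2}{42q_2}=\frac p{7q'}+\frac{50+48s-14\sqrt{1-s^2}}{42(1+s/2)}.$$

The last numerator is at most $36+48s+15s^2=6(1+s/2)(6+5s)$. Hence $1-p/q'\le7(1-q/q'')+5s$, and (2.16) follows.

(ii) Choose $K$ so large that $\kappa:=100/K$ fulfills $\tau:=\log(1+1/\kappa)\ge40$. Write $Q=S^{-1}\sum_1^Ne_j\delta_{z_j}$, where the $z_j$ have law $P$, the $e_j$ are standard exponential, all are independent, and $S=\sum e_j$.

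Given these variables, draw i.i.d. indices $j_1,j_2,\dots$ with probabilities $e_j/S$, and, independently, a Poisson variable $T$ with mean $\kappa S$. The observations are $x_i=z_{j_i}$, $i\le n$. The pair $(S,T)$ is independent of $Q$ and the observations.

The counts $c_j:=\#\{i\le T:j_i=j\}$ are conditionally independent Poisson variables with means $\kappa e_j$. Unconditionally they are i.i.d. and independent of the $z_j$, and $c_j\ge i$ has probability $e^{-i\tau}$.

The variable $T$ has mean $100n$ and variance at most $200n$. Hence $B:=\{n\le T\le N/2\}$ has probability at least $31/32$. Since $ES=N$ and $ES^2\le2N^2$,

$$E(S1_B)\ge N/2. \tag{2.17}$$

(iii) For finite signed measures $\nu$ let

$$\Psi(\nu):=\sup_{m\in M}\nu(\psi(m/m_0)).$$

This functional is nonnegative and sublinear, and $\Psi(P)=0$ by (1.3). Since $\psi(m/m_0)=1-2m_0/(m+m_0)$, we have $\Psi(Q)\le D_M(Q,m_0)$.

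Condition on $T$, on $j_1,\dots,j_T$, and on those $z_j$ with $c_j\ge1$. On $B$ this determines the estimator. The conditional mean of $SQ$ is $\nu/(1+\kappa)$, where

$$\nu:=\sum_1^Na_j(\delta_{z_j}-P)+(N+T)P,\qquad a_j:=(1+c_j)1\{c_j\ge1\}.$$

Apply (2.16) with $p=m_0$ and $q=m^{(n)}$, multiply by $S1_B$ and take expectations. By independence and (2.17),

$$ED_M(Q,m_0)\le7\,ED_M(Q,m^{(n)})+\frac{10}N\,E(1_B\Psi(\nu)). \tag{2.18}$$

(iv) The last term depends only on the joint law of the $c_j$ and the $z_j$. To bound it, we may therefore take $c_j=\lfloor e'_j/\tau\rfloor$, with new standard exponential variables $e'_j$ independent of the $z_j$. Put $b_j:=(2/\tau)E(e'_j\mid c_j)$. Then

$$a_j\le2c_j\le b_j\le2c_j+2/\tau,$$

so that $\sum b_j\le N+T$ on $B$.

Given the counts, the measures $\delta_{z_j}-P$ are independent and centered. The conditional mean of $\Psi(\nu)$ is thus a convex function of each coefficient $a_j$, with a minimum at 0. It does not decrease if every $a_j$ is replaced by $b_j$. On $B$, the resulting measure is $\sum b_j\delta_{z_j}$ plus a nonnegative multiple of $P$. By sublinearity and Jensen's inequality,

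$$E(1_B\Psi(\nu))\le E\Psi\Big(\sum b_j\delta_{z_j}\Big)\le\frac2\tau E\Psi\Big(\sum e'_j\delta_{z_j}\Big)=\frac{2N}\tau E\Psi(Q).$$

As $\tau\ge40$, relation (2.18) now gives $ED_M(Q,m_0)\le14\,ED_M(Q,m^{(n)})$.

Finally, $D_M(\cdot,m_0)$ is convex, and the conditional mean of $Q$ given its atoms is their empirical measure. Hence $ED_M(Q,m_0)\ge w_N(P,m_0)/N$. □

PROOF OF COROLLARY 2. Let $N=Kn$.

(a) Fix $m\in M'$. By (1.1) and monotone convergence, $w_N(P,m)$, formed for $M'$, is the supremum of the corresponding numbers for the polytopes $M''$ with

$$m\in M''\subset\{m'\in M':P(m'/m)\le1\}.$$

In each of these, $m$ is optimal for $P$. Theorem 2, applied to $M''$, therefore gives $w_N(P,m)\le14N\,R_n^*(M)$. The assertion follows from (1.4) and Theorem 1, applied to $M'$ with $k=K$.

(b) If the model is correct, every $m\in M$ is optimal for $P_m$ in $M$ itself. Hence $w_N(P_m,m)\le14N\,R_n(M)$ by Theorem 2, and we conclude as before. □
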